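# The Cost of Exact Gradients in Parallel Bayesian Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact evaluation of the multi-points expected improvement ($q$-EI), which Wang, Clark, Liu and Frazier (2016) maximize by stochastic gradient ascent. They prefer a noisy gradient because the known closed form makes $O(q^4)$ calls to multivariate normal distribution functions (CDFs). We determine how many calls are needed.

We allow every finite formula built from real algebraic operations, exponentials, logarithms and normal CDFs of any dimension, nested in any way. Our lower bounds hold for a zero-mean squared exponential prior, in any input dimension, with any fixed noise-free observations that are not all equal in absolute value.

For $q\ge2$, the minimum number of calls is exactly $q(q+3)/2$, both for the $q$-EI and for its gradient. Of these calls, $q$ must have dimension at least $q$ and the rest dimension at least $q-1$. The gradient in one new point, with $q-1$ points pending, needs exactly $q+1$ calls. The Hessian needs $(1+o(1))q^4/24$. It follows that a gradient estimator built from the same operations with fewer calls cannot be exact, except on a null set of batches. The bounds concern exact evaluation and do not apply to approximation.

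## 1 Introduction

Parallel Bayesian optimization chooses $q$ points at which to evaluate an expensive function. The one-step optimal choice maximizes the $q$-EI of Ginsbourger et al. (2008). For $q=1$, this criterion and its gradient require one value of the scalar normal CDF. For larger $q$, all known closed forms require many values of high-dimensional normal CDFs, each of which is a numerical integration problem.

Wang et al. (2016) avoid these integrals. They construct an unbiased gradient estimator by infinitesimal perturbation analysis (IPA) and use it in stochastic gradient ascent. Their comparison with exact methods rests on the cost of the formulas then available.

This leaves open how far their estimator can be improved. A better formula might use few CDFs, or only low-dimensional ones. Conditioning or control variates might then remove the estimator's variance at little cost. Ruling this out requires a statement about all formulas.

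**Contributions.** Our main contribution is such a statement, for the squared exponential prior used in their experiments and data that are not all equal in absolute value. Among formulas built from real algebraic operations, $\exp$, $\log$ and normal CDFs, we find the exact minimum number of CDF calls for the $q$-EI, its gradient and its asynchronous gradient. The dimensions of the calls are optimal as well. For derivatives of any fixed higher order, we find the minimum to leading order in $q$.

The formulas may be arbitrarily long, and the output of one call may enter the arguments of another. The bounds hold even in one input dimension, where the gradient has only $q$ components but still needs $q(q+3)/2$ calls. They extend to randomized algorithms that branch and loop.

**Related Work.** Chevalier and Ginsbourger (2013) express the $q$-EI through $q$ CDFs of dimension $q$ and $q^2$ of dimension $q-1$. Marmin et al. (2016) use a symmetry to reduce the second count to $q(q+1)/2$. Our theorem shows that no further reduction is possible.

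Marmin et al. (2015) give an exact gradient with $O(q^4)$ calls, and Marmin et al. (2016) give cheaper finite-difference approximations. Our quadratic upper bound for the gradient is an application of classical Gaussian identities (Plackett, 1954; Price, 1958; Fernique, 1975). The new results are the lower bounds. We know of no earlier lower bound on the number of calls for the $q$-EI.

The proofs start from Plackett's differential equations, which Koyama and Takemura (2012) study as a holonomic system. We use the methods of Ax (1971) and Rosenlicht (1976) for exponentials and logarithms. The idea of extracting a Lie algebra from a connection form is taken from the Ax–Schanuel theorem of Blázquez-Sanz et al. (2021). Their general theorem assumes a sparse Galois group, a condition that tori fail. Our system contains tori, so we argue directly. The reduction to a first-order equation parallels the independence criteria for iterated integrals of Chen (1977) and Deneufchâtel et al. (2011).

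**Outline.** Section 2 defines the problem and the class of formulas. Section 3 gives the optimal formula, and Section 4 states the lower bounds. Section 5 compares the counts and discusses their scope. Proofs of the theorems are in the Appendix.

## 2 Problem formulation and background

### 2.1 Gaussian process priors

We minimize a function $f$ on $\mathbb R^d$, which has a Gaussian process prior. We have observed $y^{(\ell)}=f(x^{(\ell)})$ at distinct points $x^{(1)},\dots,x^{(n)}$, and $f_n^*$ is the smallest observed value. The lower bounds use the following assumption.

**Assumption 1.** The prior has mean zero and covariance $\kappa(x,x')=\sigma^2\exp(-\|x-x'\|^2/2)$ with $\sigma>0$. The numbers $|y^{(1)}|,\dots,|y^{(n)}|$ are not all equal.

Other length scales reduce to this case by rescaling the coordinates. The data are fixed, so a formula may be tailored to them.

### 2.2 Multi-points expected improvement

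Let $H\subset\mathbb R^{qd}$ be the open set of batches $X=(x_1,\dots,x_q)$ whose points differ from each other and from the observed points. Put $Y_0=0$ and $Y_i=f_n^*-f(x_i)$.

Under the posterior, $(Y_1,\dots,Y_q)$ is normal with mean $m=m(X)$ and covariance $\Sigma=\Sigma(X)$. Assumption 1 makes $\Sigma$ positive definite on $H$. We set $m_0=0$ and write

$$
\mathrm{qEI}(X)=F(m,\Sigma)=\mathbb E\max_{0\le i\le q}Y_i .
$$

### 2.3 Closed-form formulas

Let $\Phi_k(b;S)=\mathbb P(W\le b)$ for $W\sim\mathcal N(0,S)$ in $\mathbb R^k$, and let $\varphi$ be the standard normal density.

A *formula* on an open ball in $H$ is a finite sequence of real-analytic functions on that ball, called *terms*. Each term is one of the following:

1. a real constant or a coordinate of $X$;
2. a sum, difference, product or quotient of earlier terms (with nonvanishing denominator), or an everywhere simple root of a polynomial whose coefficients are earlier terms;
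3. the exponential of an earlier term, or the logarithm of an earlier positive term;
4. a *call of dimension $k$*, meaning $\Phi_k(b;S)$, where the entries of $b$ and $S$ are earlier terms and $S$ is positive definite.

A formula *computes* a function if every component of that function is a term. Steps 1–3 are free. They include matrix inversion and Cholesky factorization.

A call is *centered* if $b\equiv0$. Our lower bounds for formulas do not count centered calls. Centered bivariate calls give $\arcsin$, so $\arcsin$ and $\arctan$ are free too.

## 3 Algorithm

### 3.1 Notation

Let $C\subseteq\{0,\dots,q\}$ be nonempty, and condition on all $Y_c$ with $c\in C$ being equal. Under this conditional law, for any $c\in C$ and $j\notin C$, define

$$
P_C=\mathbb P\big(Y_l\le Y_c\text{ for all }l\big),\qquad
h(j\mid C)=\frac{\mathbb E(Y_c-Y_j)}{\operatorname{sd}(Y_c-Y_j)} .
$$

The probability $P_C$ is one call of dimension $q+1-|C|$. We write $P_i$ and $P_{ij}$ for singletons and pairs. Without conditioning, put $s_{ij}=\operatorname{sd}(Y_i-Y_j)$ and $h_{ij}=(m_i-m_j)/s_{ij}$.

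### 3.2 Constructing the exact gradient

**Theorem 1.** *Suppose $m(X)$ and $\Sigma(X)$ are differentiable and $\Sigma(X)$ is positive definite. Then*

$$
\mathrm{qEI}=\sum_{i=1}^q m_iP_i+\sum_{0\le i<j\le q}s_{ij}\,\varphi(h_{ij})\,P_{ij},\tag{1}
$$

$$
\nabla\mathrm{qEI}=\sum_{i=1}^q (\nabla m_i)P_i+\sum_{0\le i<j\le q}(\nabla s_{ij})\,\varphi(h_{ij})\,P_{ij}.\tag{2}
$$

The same $q$ calls of dimension $q$ and $q(q+1)/2$ calls of dimension $q-1$ therefore give both the value and the gradient.

### 3.3 Asynchronous parallel optimization

Suppose $x_1,\dots,x_p$ are still being evaluated, where $0\le p<q$. We then need only the gradient $\nabla'$ in $x_{p+1},\dots,x_q$. The pending points remain inputs of the formula.

Only the terms of (2) with $i>p$ in the first sum and $j>p$ in the second survive. Their number is

$$
N(q,p)=\tfrac12(q-p)(q+p+3).
$$

In particular, $N(q,0)=q(q+3)/2$ and $N(q,q-1)=q+1$.

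## 4 Theoretical analysis

### 4.1 Lower bounds

Our main theorem shows that the counts in Section 3 are optimal.

**Theorem 2.** *Let $q\ge2$ and $d\ge1$, and let Assumption 1 hold. Consider a formula on any ball in $H$.*

1. *If it computes $\mathrm{qEI}$, it makes at least $q$ non-centered calls of dimension at least $q$, and at least $q(q+3)/2$ non-centered calls of dimension at least $q-1$.*
2. *If it computes $\nabla'\mathrm{qEI}$ with $p$ pending points, it makes at least $q-p$ non-centered calls of dimension at least $q$, and at least $N(q,p)$ non-centered calls of dimension at least $q-1$. The full gradient is the case $p=0$.*

An unlimited supply of calls of dimension at most $q-2$ thus saves nothing. Neither does the use of calls of dimension greater than $q$.

A quartic cost is avoidable for the gradient, but it returns for second-order methods.

**Theorem 3.** *Let Assumption 1 hold and let $2\le 2r\le q$. Every formula that computes all partial derivatives of $\mathrm{qEI}$ of order $r$ makes at least $\binom q{2r}$ non-centered calls of dimension at least $q+1-2r$. There is such a formula with at most $\sum_{k=1}^{2r}\binom{q+1}k$ calls.*

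For fixed $r$, both bounds are $(1+o(1))\,q^{2r}/(2r)!$.

### 4.2 Variance of gradient estimators

Consider a randomized algorithm that performs steps 1–4 on real numbers and may branch and loop on the signs of computed values. Its constants may depend on a random seed $Z$. We assume that its output and its call counts are jointly measurable in $(X,Z)$. The IPA estimator of Wang et al. (2016) is such an algorithm, and it makes no calls.

**Corollary 1.** *Let $q\ge2$ and let Assumption 1 hold. For almost every $X\in H$, with probability one, a run that halts with fewer than $q(q+3)/2$ calls of dimension at least $q-1$ does not return $\nabla\mathrm{qEI}(X)$. Hence an unbiased estimator that always makes fewer such calls has positive variance at almost every $X$.*

*Proof.* Fix $Z$. The steps of a halting run at $X$ remain defined near $X$. They therefore give a formula on a ball around $X$ with rational center and radius. There are countably many execution paths and balls, and finitely many choices of roots for each. So only countably many formulas arise.

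By Theorem 2, each formula with too few calls differs from $\nabla\mathrm{qEI}$ by a nonzero analytic function. That function vanishes only on a null set. Fubini's theorem completes the proof. ∎

By (2), zero variance is attained with exactly $q(q+3)/2$ calls.

## 5 Comparison with existing formulas

The following table collects the counts under Assumption 1.

| Quantity | Earlier exact formula | Necessary | Sufficient |
|---|---|---|---|
| $q$-EI | $q(q+3)/2$ | $q(q+3)/2$ | $q(q+3)/2$ |
| Gradient | $O(q^4)$ | $q(q+3)/2$ | $q(q+3)/2$ |
| Gradient in one new point | | $q+1$ | $q+1$ |
| Hessian, $q\ge4$ | | $\binom q4$ | $\sum_{k=1}^4\binom{q+1}k$ |

Exactness is essential. Let $W\sim\mathcal N(0,\lambda^2)$ be independent of $Y$. A Taylor expansion of the scalar normal CDF gives

$$
\lambda\sqrt{2\pi}\,\Big(\tfrac12-\mathbb P(Y_i\le W\text{ for }0\le i\le q)\Big)=\mathrm{qEI}+O(\lambda^{-2}).
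$$

One call of dimension $q+1$, if evaluated accurately enough, therefore approximates the $q$-EI arbitrarily well. Our theorems count calls in exact formulas and do not bound the running time of numerical methods.

## 6 Conclusions

Under Assumption 1, the IPA estimator can be improved to an exact gradient with $q(q+3)/2$ normal probabilities, and with no fewer in the model of Section 2.3. The $O(q^4)$ closed form against which it was compared is far from optimal. The reliance on quadratically many high-dimensional integrals, however, is unavoidable for exact formulas in this model.

The kernel enters the lower bound of Theorem 2 only through Lemma 1 below and the resulting independence of coefficients. We have not checked these properties for other kernels. Our proofs also do not cover formulas that use sine, cosine or the normal quantile function.

## Appendix: proofs of results in the main paper

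**Proof of Theorem 1.** Temporarily let $Y_0=m_0$ vary. Dominated convergence gives $\partial F/\partial m_i=P_i$. For $j\ne i$ we have $\partial P_i/\partial m_j=-w_{ij}$, where $w_{ij}=\varphi(h_{ij})P_{ij}/s_{ij}$. A common shift of the means leaves $P_i$ unchanged, so $\partial P_i/\partial m_i=\sum_{j\ne i}w_{ij}$.

The Gaussian density satisfies the heat equation. Hence a variation $\dot\Sigma$ changes $F$ at rate

$$
\frac12\sum_{i,j\ge1}\frac{\partial^2F}{\partial m_i\partial m_j}\dot\Sigma_{ij}
=\frac12\sum_{0\le i<j\le q}w_{ij}\,(\dot\Sigma_{ii}+\dot\Sigma_{jj}-2\dot\Sigma_{ij})
=\sum_{0\le i<j\le q}\varphi(h_{ij})P_{ij}\,\dot s_{ij},
$$

where entries of $\Sigma$ with an index $0$ are zero. This proves (2). Differentiating $F(\lambda m,\lambda^2\Sigma)=\lambda F(m,\Sigma)$ at $\lambda=1$ proves (1). ∎

The lower bounds follow a three-part plan. We first show that the posterior has no accidental algebraic relations (Lemma 1). We then show that the probabilities in any formula can be varied formally while everything computed without calls stays fixed (Lemmas 2–4). Finally, if there are too few calls, some such variation fixes all of them and changes the required output (Proposition 1).

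### Preliminaries

Write $t$ for the list of coordinates of $X$. We treat functions as germs at a point $t_0$ of the ball.

For a field $L\supseteq\mathbb C$, let $\Omega_L$ be its space of Kähler differentials over $\mathbb C$. Its dual is the space of derivations of $L$ over $\mathbb C$. The differential $\mathrm d$ is formal: it respects algebraic relations only.

We use two published results.

**(R)** *If $u_1,\dots,u_s\in L^\times$ are multiplicatively independent modulo $\mathbb C^\times$, and $\sum c_i\,\mathrm du_i/u_i=\mathrm dv$ with $c_i\in\mathbb C$ and $v\in L$, then all $c_i=0$ and $v\in\mathbb C$.*

This is Proposition 4 of Rosenlicht (1976), after expanding the $c_i$ in a basis over $\mathbb Q$. In particular, an exact $\mathbb C$-combination of logarithmic forms $\mathrm du/u$ is zero.

**(A)** *If analytic germs $a_1,\dots,a_s$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(a,e^{a})$ has transcendence degree at least $s+\operatorname{rank}(\partial a/\partial t)$ over $\mathbb C$.*

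This is Theorem 3 of Ax (1971).

### The posterior is generic

Let $a_1,\dots,a_s$ be the following list of polynomials:

- a basis of the additive group generated by the coordinates of $X$ and the linear forms $x_i\cdot x^{(\ell)}$;
- the polynomials $-\|x_i\|^2/2$;
- the polynomials $x_i\cdot x_j$ for $i<j$.

By (A), the coordinates $t$ and the exponentials $e^{a_1},\dots,e^{a_s}$ are algebraically independent. Put $K=\mathbb C(e^{a_1},\dots,e^{a_s})$. The entries of $m$ and $\Sigma$ lie in $K$, and their derivatives lie in $K[t]$.

For $c\in C$, let $2Q_C$ be the squared Mahalanobis norm of the mean of $(Y_l-Y_c)_{l\in C\setminus\{c\}}$. This does not depend on $c$. Singletons have $Q_C=0$, and $Q_{C\cup\{j\}}-Q_C=h(j\mid C)^2/2$.

**Lemma 1.** *Under Assumption 1:*

1. *The functions $m_i$ and $\Sigma_{ij}$, for $1\le i\le j\le q$, are algebraically independent over $\mathbb C$.*
2. *The functions $h(j\mid C)$ are nonconstant. They are distinct up to sign, except that $h(j\mid\{i\})=-h(i\mid\{j\})$.*
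3. *The functions $1$ and $e^{-Q_C}$, for $|C|\ge2$, are linearly independent over the algebraic closure of $K(t)$.*

*Proof.* Let $K_1\subset K$ be generated by the exponentials of the linear forms in the list. The functions $u_i=e^{-\|x_i\|^2/2}$ and $u_{ij}=e^{x_i\cdot x_j}$ are algebraically independent over $K_1$. Let $\mu_i=f_n^*-m_i$ be the posterior mean at $x_i$. The Gaussian conditioning formulas give

$$
0\ne\mu_i\in u_iK_1,\qquad \sigma^2-\Sigma_{ii}\in u_i^2K_1,\qquad \Sigma_{ij}\in u_iu_j(\sigma^2u_{ij}+K_1)\quad(i<j).
$$

The ratio $r_i=\mu_i^2/(\sigma^2-\Sigma_{ii})$ lies in $K_1$ and is an analytic function of $x_i\in\mathbb R^d$ alone. It equals $(y^{(\ell)})^2/\sigma^2$ at $x^{(\ell)}$, so it is nonconstant.

Thus the $r_i$ are algebraically independent over $\mathbb C$, the $\mu_i$ over $K_1$, and the off-diagonal $\Sigma_{ij}$ over $K_1(u_1,\dots,u_q)$. So $\mathbb C(m,\Sigma)$ has transcendence degree $2q+\binom q2$. This proves part 1.

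The functions $h(j\mid C)^2$ and $Q_C$ are rational in $(m,\Sigma)$. By part 1, any identity between them holds for all $(m,\Sigma)$. Specialize to $Y_l=m_l+Z_l-Z_0$ with independent standard normal $Z_0,\dots,Z_q$. Writing $\bar m_C$ for the average of $m_c$ over $C$, we get

$$
h(j\mid C)=\frac{\bar m_C-m_j}{\sqrt{1+1/|C|}},\qquad Q_C=\frac12\sum_{c\in C}(m_c-\bar m_C)^2 .
$$

These expressions are invariant under a common shift, so setting $m_0=0$ loses no information. Part 2 follows. Also, the $Q_C$ with $|C|\ge2$ are distinct and nonzero.

Let $g_1,\dots,g_v$ be a basis of the additive group generated by the $Q_C$. A nontrivial rational combination of the $g_i$ is nonzero and homogeneous of degree two in $m$. It is therefore a nonconstant element of $K$, and so it does not lie in $\mathbb C(t)$.

Applying (A) to the $a_i$ and $g_i$ together shows that the $e^{g_i}$ are algebraically independent over $K(t)$. The functions in part 3 are distinct Laurent monomials in them. ∎

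### The differential system of a formula

Fix any formula. To each call $\Phi_k(b;S)$ we attach a matrix block indexed by the subsets of $\{1,\dots,k\}$, ordered by size. With $W\sim\mathcal N(0,S)$, put

$$
G_{IJ}=\mathbb P(W_j\le b_j\text{ for }j\in J\setminus I\mid W_I=b_I)\quad(I\subseteq J),\qquad V_I=\tfrac12b_I^\top S_I^{-1}b_I .
$$

The other entries of $G$ are zero. The block is unitriangular, and the call is its upper right corner.

Given $W_I=b_I$, let $h_{i|I}$ be the standardized value of $b_i$, and let $\rho_{ij|I}$ be the correlation of $W_i$ and $W_j$. Put

$$
z_{ij|I}=\sqrt{1-\rho_{ij|I}^2}+\sqrt{-1}\,\rho_{ij|I}.
$$

Then $|z_{ij|I}|=1$ and $V_{I+i}-V_I=h_{i|I}^2/2$, where $I+i$ means $I\cup\{i\}$.

The derivative of a standardized normal CDF in a threshold, or in a correlation, is a univariate or bivariate density times the corresponding conditional probability (Plackett, 1954). So every coordinate derivative $\partial$ satisfies $\partial G=A(\partial)G$, where $A$ is the matrix of forms whose only nonzero entries are

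$$
A_{I,I+i}=\frac{e^{V_I-V_{I+i}}}{\sqrt{2\pi}}\,\mathrm dh_{i|I},\qquad
A_{I,I+i+j}=\frac{e^{V_I-V_{I+i+j}}}{2\pi\sqrt{-1}}\,\frac{\mathrm dz_{ij|I}}{z_{ij|I}} .\tag{3}
$$

To each exponential step $e^a$, and to each logarithm step with value $a$, we attach a $1\times1$ block with $G=1$, $A=0$ and $V=-a$. From now on, $G$ and $A$ are the block diagonal matrices containing all these blocks. We subtract a constant from each $V_I$ so that $V_I(t_0)=0$.

Let $L$ be the field generated over $\mathbb C$ by $t$, the terms, the entries of $G$, the $e^{V_I}$, and the square roots of the principal minors of each $S$. It is finitely generated. By (3) and induction along the formula, it is closed under every $\partial$. Its constants are $\mathbb C$.

Give position $(I,J)$ the *weight* $V_J-V_I$. Weights add under matrix multiplication. We can write

$$
A=\sum_\chi e^{-\chi}A_\chi,
$$

where $A_\chi$ is supported on the positions of weight $\chi$. Each entry of $A_\chi$ is a constant multiple of a form $\mathrm dh$ with $h^2-2\chi$ constant, or of a form $\mathrm dz/z$ with $|z|=1$.

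When $a$ and $e^a$ lie in $L$, define

$$
\beta(a)=\frac{\mathrm de^a}{e^a}-\mathrm da .
$$

This form is additive in $a$ and vanishes on every $\partial$. By (R), it is nonzero in $\Omega_L$ when $a$ is nonconstant.

**Lemma 2.** *Let $\omega$ be a $\mathbb C$-combination of entries of $A_\chi$. Then $\omega=0$ in each of the following cases:*

1. *$\chi\ne0$ and $\omega=\mathrm dw-w\,\mathrm d\chi$ for some $w\in L$;*
2. *$\chi=0$ and, for some $u\in L$, the form $\mathrm du-\omega$ is a $\mathbb C$-combination of forms $\beta(a)$ with $a$ real.*

*Proof.* In case 1, $\chi$ is nonconstant. Extend it to a transcendence basis of $L$. Regard $L$ as a function field in one variable over the field generated by the other basis elements, and read the identity there. Suppose $w\neq0$.

At a place where $\chi$ is regular, each $h$ is regular, so $\omega$ has at most a simple pole. A pole of $w$ would give $\mathrm dw-w\,\mathrm d\chi$ a pole of order at least two. So $w$ is regular there.

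At a pole of $\chi$ of order $\nu\ge1$, the form $\omega$ has a pole of order at most $\nu/2+1$. Suppose $w$ does not vanish there, and let $\nu'\ge0$ be its pole order. Then $w\,\mathrm d\chi$ has a pole of order $\nu+\nu'+1$. This exceeds the pole orders of both $\mathrm dw$ and $\omega$, which is impossible.

Thus $w$ has a zero and no poles, a contradiction. So $w=0$, and $\omega=0$ in $\Omega_L$.

In case 2, each $h$ is constant, so $\omega$ is a combination of the forms $\mathrm dz/z$. By hypothesis, $\omega$ plus a combination of the forms $\mathrm de^a/e^a$ is exact.

Choose a maximal multiplicatively independent subset, modulo constants, of the $z$'s, and another of the $e^a$'s. Their union is independent. Indeed, taking absolute values in a relation at real points removes the $z$'s and leaves the positive functions $e^a$ unchanged. Now (R) gives $\omega=0$. ∎

Let $\mathcal W$ be the $\mathbb C$-span of the entries of all the $A_\chi$. Let $\mathfrak n$ be the Lie algebra generated by the complex matrices $\ell(A_\chi)$, as $\ell$ ranges over the linear functionals on $\mathcal W$. It is nilpotent and graded by weight, and $A\in\mathfrak n\otimes\Omega_L$.

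The matrix $\hat G=G\,G(t_0)^{-1}$ starts at the identity and solves $\partial\hat G=A(\partial)\hat G$, so it stays in the group $\exp\mathfrak n$. Hence $\Gamma=\log\hat G$ lies in $\mathfrak n\otimes L$. Define

$$
\Lambda=\operatorname{diag}\big(\beta(-V_I)\big),\qquad
\Theta=\hat G^{-1}\big(\mathrm d\hat G-A\hat G+\Lambda\hat G\big).
$$

The diagonal of $\Theta$ is $\Lambda$, and $\Theta(\partial)=0$ for every $\partial$.

**Lemma 3.** *For every $\xi\in\mathfrak n$ there is a derivation $\delta$ of $L$ with $\Theta(\delta)=\xi$.*

*Proof.* **Step 1: the values of $\Theta$ form a Lie algebra.** Put $T=\operatorname{diag}(e^{-V_I})\hat G$ and $B=-\operatorname{diag}(\mathrm dV_I)+\sum_\chi A_\chi$. Then $\Theta=T^{-1}(\mathrm dT-BT)$.

On the block of a call, $B$ is an algebraic form in the arguments $(b,S)$. When these arguments are independent variables, $T$ is an invertible solution of the linear system with matrix $B$. So $\mathrm dB=B\wedge B$ is an identity of algebraic functions, and it remains true in $L$. It is trivial on the $1\times1$ blocks. Differentiating $\Theta$ now gives

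$$
\mathrm d\Theta=-\Theta\wedge\Theta .\tag{4}
$$

By (4), Cartan's formula and $\Theta(\partial)=0$, the Lie derivative along each $\partial$ annihilates every entry of $\Theta$. It follows that entries independent over $\mathbb C$ are independent over $L$. To see this, take a shortest relation with one coefficient equal to $1$. Applying the Lie derivatives shows that all its coefficients are constant.

Let $\mathfrak h$ be the space of complex matrices that satisfy all $\mathbb C$-linear relations among the entries of $\Theta$. We have shown that the values $\Theta(\delta)$ fill $\mathfrak h\otimes L$. So we may identify $\mathbb C$-combinations of entries of $\Theta$ with linear functionals on $\mathfrak h$.

If $\Theta(\delta)$ and $\Theta(\delta')$ are complex matrices, (4) gives $\Theta([\delta,\delta'])=[\Theta(\delta),\Theta(\delta')]$. Thus $\mathfrak h$ is a Lie algebra. We must show that $\mathfrak n\subseteq\mathfrak h$.

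**Step 2: reduction to one weight.** On matrices of weight $\chi$, the commutator with $\Lambda$ is multiplication by $\beta(\chi)$. Expanding $\hat G=e^\Gamma$ shows that $\Theta-\Lambda\in\mathfrak n\otimes\Omega_L$, and that

$$
\Theta-\Lambda\equiv\sum_\chi\big(\mathrm d\Gamma_\chi+\beta(\chi)\Gamma_\chi-e^{-\chi}A_\chi\big)\pmod{[\mathfrak n,\mathfrak n]},\tag{5}
$$

where $\Gamma_\chi$ is the part of $\Gamma$ of weight $\chi$. In particular, every $\eta\in\mathfrak h$ is the sum of a diagonal matrix $\eta_0$ and a matrix $\eta_1\in\mathfrak n$.

Put $\mathfrak m=(\mathfrak h\cap\mathfrak n)+[\mathfrak n,\mathfrak n]$. This space is stable under commutators with $\eta$ and with $\eta_1$, and therefore with $\eta_0$. Distinct weights give distinct functionals $\beta(\chi)$, because their difference is nonconstant. So for generic $\eta$, the commutator with $\eta_0$ has different eigenvalues on different weight spaces. Hence $\mathfrak m$ is graded.

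A subalgebra that spans a nilpotent Lie algebra modulo commutators is the whole algebra. It therefore suffices to prove $\mathfrak m=\mathfrak n$.

Suppose not. Choose a nonzero functional $\lambda$ on $\mathfrak n$ that vanishes on $\mathfrak m$ and on all weight spaces except that of one weight $\chi$. Put $u=\lambda(\Gamma)$ and $\omega=\lambda(A_\chi)$. Since $\lambda$ cannot vanish on all generators of $\mathfrak n$, we have $\omega\ne0$. By (5), the functional $\psi(\eta)=\lambda(\eta_1)$ on $\mathfrak h$ is the form

$$
\psi=\mathrm du+u\,\beta(\chi)-e^{-\chi}\omega .
$$

**Step 3: contradiction.** The functional $\psi$ vanishes on $\mathfrak h\cap\mathfrak n$, so it is a combination of diagonal entries of $\Theta$. If $\chi=0$, this contradicts case 2 of Lemma 2.

Let $\chi\ne0$. For $\eta,\eta'\in\mathfrak h$, the commutator $[\eta,\eta']$ lies in $\mathfrak h\cap\mathfrak n$. Therefore

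$$
0=\lambda([\eta,\eta'])=\beta(\chi)(\eta)\,\psi(\eta')-\beta(\chi)(\eta')\,\psi(\eta).
$$

Since $\beta(\chi)\ne0$, we get $\psi=c\,\beta(\chi)$ for some $c\in\mathbb C$. Then $w=(u-c)e^\chi$ satisfies $\mathrm dw-w\,\mathrm d\chi=\omega$. This contradicts case 1 of Lemma 2. ∎

Let $\gamma_1,\dots,\gamma_N\in L$ be the coordinates of $\Gamma$ in a basis of $\mathfrak n$. Since $G=e^\Gamma G(t_0)$, every call lies in $\mathbb C[\gamma]$.

Let $\mathcal D$ be the $L$-vector space of derivations $\delta$ with $\delta t=0$ and $\Lambda(\delta)=0$. These derivations obey the chain rule at every exponential and logarithm step, and all derivations obey it at algebraic steps. Induction along the formula gives the following property.

**(∗)** *If $\delta\in\mathcal D$ annihilates the calls used to compute a term, it annihilates that term.*

**Lemma 4.** *There are $\delta_1,\dots,\delta_N\in\mathcal D$ with $\delta_i\gamma_j=\mathbf 1\{i=j\}$. Consequently, the $\gamma_j$ are algebraically independent over the field generated by $\mathbb C$ and the terms computed without calls.*

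*Proof.* Take $\delta$ from Lemma 3 and subtract $\sum_\nu\delta(t_\nu)\,\partial/\partial t_\nu$. This does not change $\Theta(\delta)$, and it gives an element of $\mathcal D$. So $\dim\mathcal D\ge N$.

If $\delta\in\mathcal D$ annihilates $\Gamma$, it annihilates $G$, and hence every term by (∗). It then annihilates the $V_I$, the $e^{V_I}$ and the square roots of minors. So $\delta=0$. The map $\delta\mapsto(\delta\gamma_j)_j$ from $\mathcal D$ to $L^N$ is thus injective, and therefore bijective.

By (∗), the $\delta_i$ annihilate the stated field. Applying them to a polynomial relation of least degree among the $\gamma_j$ shows that no such relation exists. ∎

### Counting the calls

Consider a sum $\sum_Da_DP_D$ over the subsets $D\ne\{0\}$ of $\{0,\dots,q\}$ with $1\le|D|\le q$. Each coefficient $a_D$ is a function, or a vector of functions, that can be computed without calls. Say that $C$ is *essential* if $a_C$ is not a $\mathbb C$-linear combination of the other coefficients.

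**Proposition 1.** *Let Assumption 1 hold and let $v\le q$. Suppose such a sum has $M$ essential sets of size at most $v$. Then every formula computing it makes at least $M$ non-centered calls of dimension at least $q+1-v$.*

*Proof.* Append to the formula steps that compute all $a_D$ without calls, and steps that compute all $P_D$. Apply the preceding construction to the extended formula. We refer to the calls of the given formula as the *original* calls.

**Step 1: a derivation $\tau$ of $\mathbb C(\gamma)$ that annihilates the original calls annihilates $P_C$ for every essential $C$.**

The derivation $\delta=\sum_i\tau(\gamma_i)\delta_i$ lies in $\mathcal D$ and extends $\tau$. By (∗), it annihilates the output of the original formula and every $a_D$. Hence

$$
\sum_Da_D\,\tau P_D=0 .
$$

Clear denominators, so that each $\tau P_D$ is a polynomial in $\gamma$. By Lemma 4, the coefficient of each monomial gives a $\mathbb C$-linear relation among the $a_D$. An essential $a_C$ occurs in no such relation. So $\tau P_C=0$.

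**Step 2: elements of $\mathfrak n$.** Let $h$ be a nonconstant function among the $h_{i|I}$. Define a matrix $E_h$ with entry $\pm1$ at each position $(I,I+i)$, in every block, where $h_{i|I}=\pm h$. All its other entries are zero. We claim that $E_h\in\mathfrak n$.

Put $\chi=(h^2-h(t_0)^2)/2$. Let $h=h_1,h_2,\dots,h_s$ represent, up to sign, the functions $h_{i|I}$ at positions of weight $\chi$. They are square roots of distinct linear polynomials $2\chi+\text{const}$ in the transcendental $\chi$. So $1,h_1,\dots,h_s$ are linearly independent over $\mathbb C$.

By (R), the forms $\mathrm dh_1,\dots,\mathrm dh_s$ are then independent modulo logarithmic forms. Choose a functional $\ell$ on $\mathcal W$ that vanishes on the logarithmic forms and on $\mathrm dh_2,\dots,\mathrm dh_s$, with $\ell(\mathrm dh)=1/\varphi(h(t_0))$. By (3), $\ell(A_\chi)=E_h$. This proves the claim.

**Step 3: one derivation for each set.** For each $\xi\in\mathfrak n$ there is a derivation $\tau_\xi$ of $\mathbb C[\gamma]$ with $\tau_\xi G=\xi G$. It is the derivative at $\varepsilon=0$ of the polynomial substitution $\Gamma\mapsto\log(e^{\varepsilon\xi}e^\Gamma)$, which is defined because the $\gamma_j$ are algebraically independent.

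Fix $C\neq\{0\}$ of size $c$, where $1\le c\le q$. Order $\{0,\dots,q\}$ as $i_0,\dots,i_q$ with the elements of $C$ first. If $c=1$, take $i_1=0$. Let $E_l$ be the matrix from Step 2 for $h=h(i_l\mid\{i_0,\dots,i_{l-1}\})$, and put

$$
\xi_C=[E_c,[E_{c+1},\dots,[E_{q-1},E_q]\dots]],\qquad \tau_C=\tau_{\xi_C}.
$$

The matrix $\xi_C$ is a signed sum of products of $E_c,\dots,E_q$, and the product in increasing order has sign $+$. Each factor increases the size of a subset by one and vanishes on the blocks of centered calls.

Therefore $\tau_C$ annihilates all centered calls and all calls of dimension less than $q+1-c$. On a call of dimension exactly $q+1-c$, its value is the corner entry of $\xi_C$ in that block.

Consider the block of $P_{C'}$, where $|C'|=c$ and $C'\ne\{0\}$. Its indices correspond to the sets $D\supseteq C'$, and position $(D,D\cup\{j\})$ carries $h(j\mid D)$. A product contributes to the corner only along a chain of sets from $C'$ to $\{0,\dots,q\}$ whose functions match those of the factors up to sign.

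By part 2 of Lemma 1, the factors must be in increasing order, and the chain must be the one that defines $\xi_C$. The sole exception exchanges $i_0$ and $i_1$ when $c=1$. It would require $C'=\{0\}$, which is excluded. We conclude that

$$
\tau_CP_{C'}=\mathbf 1\{C=C'\}\qquad\text{whenever }|C'|\ge|C|.\tag{6}
$$

**Step 4: counting.** Suppose fewer than $M$ original calls are non-centered and of dimension at least $q+1-v$. For each of the $M$ essential sets $C$, the derivation $\tau_C$ annihilates all the other original calls.

There are fewer linear conditions than unknowns. So some nontrivial combination $\tau=\sum_C\alpha_C\tau_C$, with $\alpha_C\in\mathbb C(\gamma)$, annihilates every original call.

Choose $C$ of largest size with $\alpha_C\ne0$. By (6), $\tau P_C=\alpha_C\ne0$. This contradicts Step 1. ∎

**Proof of Theorem 2.** We show that every probability that appears with a nonzero coefficient is essential.

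In (1) and (2), the coefficient of $P_{ij}$ is $e^{-Q_{\{i,j\}}}$ times a quantity algebraic over $K(t)$. For the value, that quantity is nonzero because $s_{ij}>0$.

For $\nabla'$, it is nonzero whenever $j>p$. Indeed, $s_{ij}$ is nonconstant by part 1 of Lemma 1. It is either a function of $x_j$ alone or a symmetric function of $x_i$ and $x_j$, so it depends on $x_j$.

The coefficients of the $P_i$ have entries in $K(t)$. By part 3 of Lemma 1, a $\mathbb C$-linear relation among the nonzero coefficients can involve only those of the $P_i$. But the $m_i$ are linearly independent. So are the vectors $\nabla'm_i$ for $i>p$, since each $m_i$ is a nonconstant function of $x_i$ alone.

For the value, there are thus $q$ essential singletons and $q(q+3)/2$ essential sets of size at most two. For $\nabla'$, the numbers are $q-p$ and $N(q,p)$. Apply Proposition 1 with $v=1$ and with $v=2$. ∎

**Proof of Theorem 3.** By Theorem 1, the first derivatives of $F(m,\Sigma)$ involve the $P_D$ with $|D|\le2$. By (3), each further derivative enlarges $D$ by at most two elements.

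Hence every derivative of $F$ of order between $1$ and $r$ is a sum of terms $c_De^{-Q_D}P_D$ with $|D|\le2r$ and $D\ne\{0\}$. Here $c_D$ is built from $(m,\Sigma)$ by arithmetic and square roots.

By the chain rule, each derivative of $\mathrm{qEI}$ of order $r$ has the form $\sum_{|D|\le 2r}a_DP_D$. Each $a_D$ is $e^{-Q_D}$ times a polynomial in $t$ over the algebraic closure of $K$, and can be computed without calls. This proves the upper bound.

For the lower bound, fix a set $C=\{i_1,\dots,i_r,j_1,\dots,j_r\}\subseteq\{1,\dots,q\}$ of size $2r$. Let $t_i$ now denote the first coordinate of $x_i$. Expand $\partial^r\mathrm{qEI}/\partial t_{i_1}\cdots\partial t_{i_r}$ by the chain rule, writing the derivatives of $m$ and $\Sigma$ as elements of $K[t]$.

A variable $t_j$ with $j\in\{j_1,\dots,j_r\}$ occurs only in the factors $\partial\Sigma_{ij}/\partial t_i$. These are affine in $t_j$, with slope $\kappa(x_i,x_j)$. So the coefficient of the monomial $t_{j_1}\cdots t_{j_r}$ is

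$$
\sum_\pi\ \Big(\prod_{l=1}^r\kappa(x_{i_l},x_{j_{\pi(l)}})\Big)\,
\frac{\partial^rF}{\partial\Sigma_{i_1j_{\pi(1)}}\cdots\partial\Sigma_{i_rj_{\pi(r)}}},
$$

where $\pi$ ranges over the permutations of $\{1,\dots,r\}$.

By the heat equation, each derivative of $F$ in this sum equals $\partial^{2r}F/\prod_{c\in C}\partial m_c$. Differentiating $P_{i_1}$ once in each of the other means shows that this is $-P_C$ times the density of $(Y_l-Y_{i_1})_{l\in C\setminus\{i_1\}}$ at zero. We use this expression for these derivatives in the expansion.

The density and the kernel values are positive, so $t_{j_1}\cdots t_{j_r}$ has a nonzero coefficient in $a_C$. Since $t$ is algebraically independent over $K$, we get $a_C\ne0$. Part 3 of Lemma 1 then shows that $C$ is essential for the vector of all derivatives of order $r$.

There are $\binom q{2r}$ such sets. Proposition 1 with $v=2r$ completes the proof. ∎
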